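# Estimating the proportion of false composite null hypotheses at the parametric rate: exact solutions to integral equations for Type I location-shift families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the proportion of false one-sided or bounded null hypotheses can be estimated from $m$ independent observations at the rate $m^{-1/2}$. The observations come from a Type I location-shift family with characteristic function $r_0>0$. Each location lies on the boundary of the null set or at distance at least $u$ from it.

Let $s_*$ be the infimum of those $s$ for which some nonzero $g$ supported in $[-s,s]$ has $\hat g/r_0\in L^1$. For a one-sided null, the parametric rate appears at a critical separation $u_*$, and we prove that $s_*/2\le u_*\le s_*$ for every Type I density. Moreover, $u_*=s_*$ under a condition that only excludes nearly doubly exponential decay of $r_0$. Without that condition, the factor $1/2$ is attained. No moments, smoothness or monotonicity are assumed.

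The critical separation is zero for all Type I densities that are convex on $(0,\infty)$ and for symmetric stable laws of index below one. It is infinite for the Gaussian and Cauchy laws, and finite and positive for a mixture of a triangular and a Gaussian law. For the stable laws we also find the sharp exponential growth of the minimax constant as $u\to0$.

## 1 Introduction

Building on Jin (2008) and Chen (2019), Chen (2025) estimates the proportion of false composite null hypotheses by solving a Lebesgue–Stieltjes integral equation that approximately reproduces the indicator of the null set. Consistency is proved when every parameter is either on the boundary of the null set or separated from it. Under this assumption the indicator only has to be reproduced on a set with gaps, so it may be possible to reproduce it *exactly*. We ask for which families and which gaps this can be done, and whether any estimator attains the rate $m^{-1/2}$ when it cannot.

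Let $z_1,\dots,z_m$ be independent, where $z_i$ has distribution $F_{\mu_i}$ with density $f(\cdot-\mu_i)$ and $f$ is known. The null set $\Theta_0$ is a "one-sided null", $(-\infty,0)$ or $(-\infty,0]$, or a "bounded null", $(a,b)$ or $[a,b]$. With $h=1_{\mathbb R\setminus\Theta_0}$, the target is
$$\pi_{1,m}=m^{-1}\sum_{i=1}^m h(\mu_i).$$
For a "separation" $u>0$, with $u<(b-a)/2$ for a bounded null, set
$$U_u=\partial\Theta_0\cup\{\mu:\operatorname{dist}(\mu,\partial\Theta_0)\ge u\}.$$
The requirement $\boldsymbol\mu\in U_u^m$ is the condition $u_m\ge u$, or $\tilde u_m\ge u$, of Chen (2025). The minimax risk over all estimators is
$$\mathcal R_m(u)=\inf_{\hat\pi}\sup_{\boldsymbol\mu\in U_u^m}\mathbb E(\hat\pi-\pi_{1,m})^2 .$$

### 1.1 The strategy via exact solutions to integral equations

Call a measurable $K:\mathbb R\to\mathbb R$ an "exact solution" if
$$\int K(x)\,dF_\mu(x)=h(\mu)\qquad\text{for all }\mu\in U_u. \tag{1}$$
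Then $1-K$ is a matching function, in the terminology of Chen (2025), that has no tuning parameter and no approximation error. The estimator $\hat\pi_K=m^{-1}\sum_iK(z_i)$ is unbiased for $\pi_{1,m}$. Define
$$V(u)=\inf_K\sup_{\mu\in U_u}\mathbb V_\mu(K),$$
where $K$ runs over the exact solutions and $\inf\varnothing=\infty$.

We first show that $m\mathcal R_m(u)\to V(u)$. The question then becomes when $V(u)$ is finite, and how large it is.

### 1.2 Main contributions and summary of results

Our contributions are the following.

- **The critical separation (Theorem 2).** For a one-sided null, we determine the separation at which the parametric rate becomes attainable. The answer is exact under a weak lower bound on the characteristic function, and holds within a factor of two for every Type I density. Theorem 3 treats the bounded null.
- **Its values (Theorems 4 and 5).** We settle the five families of Chen (2025), and all families produced by the two methods in the appendix of that paper. We also show that the critical separation can be finite and positive, and that the factor of two cannot be improved.
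- **The cost of a small separation (Theorem 6).** For a class of Gaussian scale mixtures containing the stable laws of index below one, we bound $\ln V(u)$ from both sides as $u\to0$. For the stable laws the bounds match, including the constant.

Most work on optimal estimation of such proportions in location models concerns Gaussian observations; see Cai and Jin (2010), Carpentier and Verzelen (2019) and Brennan et al. (2020). For Gaussian mixtures with bounded means, Nguyen et al. (2026) show that the mass of a separated region has minimax rate of the form $\exp(-c\ln m/\ln\ln m)$. For more general noise, Mynbaev et al. (2026) give asymptotically unbiased estimators of interval probabilities and jumps.

The link between the parametric rate and unbiased functions is known. See van der Vaart (1991) and Zhang (2005, Theorem 2.3) for regular estimators, and Polyanskiy and Wu (2019) for minimaxity of linear estimators up to constant factors. Theorem 1 is a minimax version with the exact constant, which we use as a tool. These results do not say which families admit such a function.

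Sufficient conditions for parametric rates in deconvolution are also known (Hall and Lahiri, 2008; Butucea and Comte, 2009; Dattner et al., 2011). Our inequality $u_*\le s_*$ is of this kind. The lower bounds we know of, such as those of Fan (1991), assume a polynomial or exponential envelope for the characteristic function. The main new step here is a converse that uses only its positivity.

### 1.3 Notations and conventions

We write $\iota=\sqrt{-1}$, $\hat g(t)=\int e^{\iota tx}g(x)\,dx$, and $*$ for convolution. The mean and variance under $F_\mu$ are $\mathbb E_\mu$ and $\mathbb V_\mu$. The letters $C$ and $c$ denote positive constants that may change from line to line. A "mollifier" is an even, smooth probability density with compact support.

### 1.4 Organization of article

Section 2 gives background and the reduction to (1). Section 3 determines the critical separation and gives examples. Section 4 treats small separations, and Section 5 is a discussion. The proofs are in Appendices A–D.

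## 2 Preliminaries

### 2.1 Type I location-shift families

Throughout, the family is of "Type I" (Chen, 2025), which means that $r_0=\hat f$ is positive on $\mathbb R$. Hence $f$ is even and $\mathbb E_\mu K=(K*f)(\mu)$. Put
$$\Psi=-\ln r_0,\qquad \Psi^*(t)=\max_{|y|\le t}\Psi(y).$$

**Definition 1.** Let $\mathcal G_s$ be the space of complex $g\in L^1$ that vanish outside $[-s,s]$ and satisfy $\int|\hat g|/r_0<\infty$. Set
$$s_*=\inf\{s>0:\mathcal G_s\ne\{0\}\}\in[0,\infty].$$

Members of $\mathcal G_s$ have integrable transforms, so we take them to be continuous. Finding $s_*$ is an instance of the multiplier problem of Beurling and Malliavin (1962).

We use four classical facts.

- **F1** (Wiener's lemma; Rudin, 1962). If $p\in L^1$ and $\hat p$ has compact support, then $p=w*f$ for some $w\in L^1$.
- **F2** (Paley and Wiener, 1934; Titchmarsh, 1926). Let $0\ne g\in L^1$, and let the convex hull of its support have finite length $\ell$. Then $\int\big|\ln|\hat g(t)|\big|(1+t^2)^{-1}dt<\infty$. Also, $\hat g$ has $(\ell/\pi+o(1))R$ zeros in $|z|\le R$, counted with multiplicity.
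- **F3** (Ingham and Levinson; see Koosis, 1988, Chapter IV). Let $\Omega\ge0$ be nondecreasing with $\int_0^\infty\Omega(t)(1+t^2)^{-1}dt<\infty$. For every $\epsilon>0$, there is a nonzero $\zeta\in L^1$ supported in $[-\epsilon,\epsilon]$ with $|\hat\zeta(t)|\le e^{-\Omega(|t|)}$.
- **F4** (Ingham, 1936). Let the reals $t_j$ be at mutual distances at least $\gamma$, and let $s>\pi/\gamma$. Then $\int_{-s}^s|\sum c_je^{\iota t_jx}|^2dx\ge c\sum|c_j|^2$ for all finite sums.

### 2.2 Reduction to exact solutions

**Theorem 1.** *For either type of null, $m\mathcal R_m(u)\le V(u)$ for all $m$, and*
$$\lim_{m\to\infty}m\mathcal R_m(u)=V(u)\in[0,\infty].$$
*If $V(u)<\infty$, the infimum defining it is attained. The limit is unchanged if we also impose $\max_i|\mu_i|\le\rho_m$ for any sequence $\rho_m\to\infty$.*

Thus, whenever the parametric rate is attainable at all, an estimator obtained from an integral equation is asymptotically minimax, with the exact constant.

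### 2.3 Overview and illustration of the argument

For a one-sided null, solving (1) essentially amounts to writing a compactly supported function as $g=K_0*f$ with $K_0$ bounded. An antiderivative of $K_0$ then reproduces a smoothed step. For the Laplace family, where $r_0(t)=(1+\sigma^2t^2)^{-1}$, one can take $K_0=g-\sigma^2g''$. In general, Fourier inversion gives such a $K_0$ whenever $g\in\mathcal G_u$.

The converse is harder. A bounded $K_0$ need not decay, so its transform $\hat g/r_0$ could be very large and have a bounded inverse only through cancellation. When $r_0>0$, all cancellation must come from the phase of the entire function $\hat g$. Lemma 3 shows that removing this phase on a unit interval costs at most a factor of order $(1+\Psi^*)^2$.

## 3 The critical separation for Type I location-shift families

### 3.1 The case of a one-sided null

Since $V$ is nonincreasing, we define the "critical separation" by
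$$u_*=\inf\{u>0:V(u)<\infty\}.$$
By Theorem 1, the parametric rate is attainable when $u>u_*$ and unattainable when $u<u_*$.

**Theorem 2.** *Let $\Theta_0$ be a one-sided null and let $f$ be any Type I density.*

1. *If $u>s_*$, there is a real, even $g\in\mathcal G_u$ with $\int g=1$ and $g(0)\ne0$. For any such $g$,*
$$K^\pm(x)=\frac12+\frac1\pi\int_0^\infty\left\{\frac{\sin tx}{t}\pm\frac{\cos tx}{2g(0)}\right\}\frac{\hat g(t)}{r_0(t)}\,dt \tag{2}$$
*is a bounded exact solution. The sign is $+$ for $(-\infty,0)$ and $-$ for $(-\infty,0]$.*
2. *We have $s_*/2\le u_*\le s_*$.*
3. *We have $u_*=s_*$ if*
$$\int_0^\infty\frac{\ln\{1+\Psi^*(t)\}}{1+t^2}\,dt<\infty. \tag{3}$$

Condition (3) involves an iterated logarithm of $1/r_0$. It holds, for example, if $r_0(t)\ge c\exp\{-\exp(|t|^{\beta})\}$ for some $\beta<1$. Even without (3), part 2 gives two complete criteria. The parametric rate is attainable for *some* separation if and only if $s_*<\infty$, and for *every* separation if and only if $s_*=0$.

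For $K$ in (2), Hoeffding's inequality gives
$$\Pr\{|\hat\pi_K-\pi_{1,m}|\ge x\}\le2\exp\{-mx^2/(2\|K\|_\infty^2)\}\qquad\text{for all }\boldsymbol\mu\in U_u^m. \tag{4}$$
Hence $\hat\pi_K/\pi_{1,m}\to1$ in probability whenever $\sqrt m\,\pi_{1,m}\to\infty$. This needs neither moments of $f$ nor bounds on $\boldsymbol\mu$.

Chen (2025) compares sufficient conditions for consistency by ordering characteristic functions pointwise. Increasing $r_0$ enlarges every $\mathcal G_s$, so Theorem 2 gives a minimax counterpart.

**Corollary 1.** *If two Type I densities satisfy $r_0^{(1)}\ge r_0^{(2)}$, then $u_*^{(1)}\le2u_*^{(2)}$. If the second satisfies (3), then $u_*^{(1)}\le u_*^{(2)}$.*

### 3.2 The case of a bounded null

**Theorem 3.** *Let $\Theta_0$ be a bounded null and let $0<u<(b-a)/2$.*

1. *If $u>s_*$, then $K^\pm(x-b)+K^\pm(a-x)$ is a bounded exact solution. The sign is $+$ for $(a,b)$ and $-$ for $[a,b]$.*
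2. *If $V(u)<\infty$, then $s_*\le b-a+2u$.*

So all bounded nulls admit the parametric rate when $s_*=0$, and none does when $s_*=\infty$. For the Laplace family, the consistency class of Chen (2025) for a bounded null forces $m^{1/8}\pi_{1,m}\to\infty$. At a fixed separation, (4) needs only $m^{1/2}\pi_{1,m}\to\infty$.

### 3.3 Examples of Type I location-shift families

**Theorem 4.** *Let $f$ be a Type I density.*

1. *If $\int\Psi(t)(1+t^2)^{-1}dt=\infty$, then $u_*=s_*=\infty$.*
2. *If $\int_0^\infty\Psi^*(t)(1+t^2)^{-1}dt<\infty$, then $u_*=s_*=0$.*
3. *If $f$ is convex on $(0,\infty)$, then $u_*=s_*=0$.*

The statements about $s_*$ in parts 1 and 2 are classical. Together these two parts decide every family whose $r_0$ is nonincreasing on $(0,\infty)$. This includes all Gaussian scale mixtures, and the Pólya-type families that form the first construction in the appendix of Chen (2025). Part 3 covers the second construction there, based on Tuck (2006), for which $r_0$ need not be monotone.

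**Example 1.** The Laplace family has $u_*=0$. The Gaussian, logistic, hyperbolic secant and Cauchy families satisfy $\Psi(t)\ge c|t|$ for large $|t|$. For them $m\mathcal R_m(u)\to\infty$, however large $u$ is.

**Example 2.** The stable family with $r_0(t)=e^{-|t|^\alpha}$ has $u_*=0$ if $\alpha<1$ and $u_*=\infty$ if $\alpha\ge1$. Thus supersmooth noise can allow the parametric rate.

The critical separation can also lie strictly between these extremes.

**Theorem 5.** *Let $r_0(t)=\frac12(\sin t/t)^2+\frac12\varrho(t)$.*

1. *If $\varrho(t)=e^{-t^2/2}$, then $u_*=s_*=1$.*
2. *If $\varrho(t)=\exp(1-e^{|t|})$, then $u_*=1$ and $s_*=2$.*

The first density is an equal mixture of the triangular density on $[-2,2]$ and the standard Gaussian density. By rescaling it, every positive number is the critical separation of a symmetric unimodal density.

The second $\varrho$ is convex on $(0,\infty)$, so it is the characteristic function of a density by Pólya's criterion. This example shows that the factor $1/2$ in Theorem 2 is sharp. Since $\ln\{1+\Psi^*(t)\}\le t+1$ here, it also shows that (3) cannot be weakened to allow linear growth of the numerator.

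## 4 The minimax constant for small separations

When $u_*=0$, it remains to find how fast $V(u)$ grows as $u\to0$. Define
$$A(y)=\frac2\pi\int_0^{\pi/2}\Psi\Big(\frac y{\sin\theta}\Big)d\theta,\qquad L(u)=\sup_{y>0}\{A(y)-uy\}.$$

**Theorem 6.** *Let $\Theta_0$ be a one-sided null. Suppose that $\Psi(t)=\int_0^\infty(1-e^{-vt^2})\,\Pi(dv)$ for a positive measure $\Pi$, and that $\int\Psi(t)(1+t^2)^{-1}dt<\infty$. For each $\delta\in(0,1)$ there is a constant $C$ such that, for all small $u$,*
$$L\{(1+\delta)u\}-C\ln\frac1u\ \le\ \frac12\ln\{1+V(u)\}\ \le\ L\{(1-\delta)u\}+C\ln\frac1u. \tag{5}$$
*In particular, if $r_0(t)=e^{-|t|^\alpha}$ with $0<\alpha<1$, then as $u\to0$,*
$$\ln V(u)\sim\frac{2(1-\alpha)}{\alpha}\left\{\frac{\alpha\,\Gamma\big(\frac{1-\alpha}2\big)}{\sqrt\pi\,\Gamma\big(1-\frac\alpha2\big)}\right\}^{1/(1-\alpha)}u^{-\alpha/(1-\alpha)}. \tag{6}$$

The extremal method behind $L$ is not new. The function $A(y)-uy$ is an analogue of the functional of Mhaskar and Saff (1985), and the upper bound uses the windows of van der Maas (1954). Lemmas 1 and 3 are what turn this method into a bound for all estimators.

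For $\alpha=1/2$ we get $uL(u)=\Gamma(1/4)^4/(8\pi^3)\approx0.6966$. This agrees numerically with the constant of Dardé and Ervedoza (2019) for fast controls of the heat equation, which Lissy recently proved optimal (see Glass, 2026).

## 5 Discussion

For a one-sided null and under (3), the parametric rate is attainable essentially only when the Fourier inversion behind (2) can be made absolutely convergent. The constructions of Chen (2025) divide by $r_0$ and so rely on its having no zeros. In our converse it is the positivity of $r_0$ that matters.

Several questions remain open. We do not decide the case $u=u_*$, and we do not give the rate of estimation below $u_*$. For a bounded null with $0<s_*<\infty$, Theorem 3 gives only bounds, because the gaps at the two endpoints may interact. Finally, the estimators require a known lower bound on the separation, and the cost of adapting to an unknown separation is not studied here.

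## Appendix A. Some auxiliary results

### A.1 From an exact solution to a compactly supported function

**Lemma 1.** *Suppose $V(u)<\infty$, and let $\epsilon>0$. There is a bounded $K_0$ such that $g=K_0*f$ has the following properties.*

- *For a one-sided null, $g$ vanishes outside $[-u-\epsilon,u+\epsilon]$ and $\int g=1$.*
- *For a bounded null, $g\neq0$ and $g$ vanishes outside $[a-u-\epsilon,b+u+\epsilon]$.*

*In the one-sided case, suppose also that $u,\epsilon\le1$ and that $f$ is bounded away from zero on $[-3,3]$. Then $\|K_0\|_\infty\le C\epsilon^{-2}\sqrt{1+V(u)}$, where $C$ depends only on $f$.*

*Proof.* It suffices to prove the claims with $3\epsilon$ in place of $\epsilon$. For a bounded null we may assume $u+3\epsilon<(b-a)/2$. Take an exact solution $K$ with $\mathbb E_\mu K^2\le B:=2+V(u)$ on $U_u$. Let
$$U'=\{\mu:\operatorname{dist}(\mu,\partial\Theta_0)\ge u+2\epsilon\},\qquad D=U'+\operatorname{supp}f.$$

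Let $x=\mu_0+y$ with $\mu_0\in U'$ and $y\in\operatorname{supp}f$. Integrating $\mathbb E_\mu K^2\le B$ over $|\mu-\mu_0|\le2\epsilon$ gives
$$\int_{x-\epsilon}^{x+\epsilon}K^2\le4\epsilon B\Big/\int_{y-\epsilon}^{y+\epsilon}f<\infty.$$
One fixed $y$ serves for all large $|x|$. The remaining bounded part of $D$ is covered by finitely many intervals $[x-\epsilon,x+\epsilon]$ with $x\in D$. Hence $\tilde K=K1_D$ satisfies $\sup_x\int_x^{x+1}|\tilde K|<\infty$. Also, $\tilde K*f=h$ on $U'$.

Let $\zeta$ be a mollifier supported in $[-\epsilon,\epsilon]$. Then $\tilde K*\zeta$ and $\tilde K*\zeta'$ are bounded. By Fubini's theorem, $\tilde K*\zeta*f=h$ at all points at distance at least $u+3\epsilon$ from $\partial\Theta_0$. Take $K_0=\tilde K*\zeta'$ for a one-sided null and $K_0=1-\tilde K*\zeta$ for a bounded null.

For the last claim, every unit interval lies in $[\mu-3,\mu+3]$ for some $\mu\in U_u$. Thus $\sup_x\int_x^{x+1}K^2\le CB$. It remains to choose $\zeta$ with $\|\zeta'\|_\infty\le C\epsilon^{-2}$. ∎

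### A.2 From a compactly supported function to an exact solution

**Lemma 2.** *Let $K_0$ be real, bounded and even. Suppose $g=K_0*f$ vanishes outside $[-u,u]$, $\int g=1$ and $g(0)\ne0$. Then*
$$K^\pm(x)=\frac12+\int_0^xK_0(y)\,dy\pm\frac{K_0(x)}{2g(0)}$$
*are exact solutions for $(-\infty,0)$ and $(-\infty,0]$, respectively. Moreover,*
$$\|K^\pm\|_\infty\le C(1+u+|g(0)|^{-1})\|K_0\|_\infty,$$
*where $C$ depends only on $f$.*

*Proof.* Let $H=1_{(0,\infty)}$ and $\psi=H*g$. Fix a real, even Schwartz function $\chi$ with $\int\chi=1$ and $\hat\chi$ compactly supported. By F1, $\chi=w*f$ for a real, even $w\in L^1$ with $\int w=1$.

The function $H-H*\chi$ is odd and integrable, and $\|\psi\|_\infty\le2u\|K_0\|_\infty$. Hence
$$K_1=\psi*w+(H-H*\chi)*K_0$$
is continuous and bounded by $C(1+u)\|K_0\|_\infty$. It satisfies $K_1*f=\psi$.

Since $g*w=K_0*\chi$, its derivative is $K_1'=g*w+K_0-\chi*K_0=K_0$. By symmetry, $K_1(0)=1/2$. So $K_1(x)=\frac12+\int_0^xK_0$, and
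$$K^\pm*f=\psi\pm g/\{2g(0)\}.$$
The right side is $0$ on $(-\infty,-u]$, $1$ on $[u,\infty)$, and $\frac12\pm\frac12$ at $0$. ∎

### A.3 Positivity limits cancellation

**Lemma 3.** *Let $\|K_0\|_\infty\le1$, and suppose $g=K_0*f$ vanishes outside $[-s,s]$. Then*
$$\int\frac{|\hat g|^2}{r_0}\le4\pi s. \tag{7}$$
*Further, there is a constant $C_s$, depending only on $s$, such that for all $t_0\in\mathbb R$,*
$$\int_{t_0-1}^{t_0+1}\frac{|\hat g|}{r_0}\le C_s\{1+\Psi^*(|t_0|+2)\}^2. \tag{8}$$

*Proof.* Let $p\in L^1$ have a compactly supported transform, and write $p=w*f$ by F1. Since $f$ is even, $\int g\bar w=\int K_0\bar p$. Parseval's identity therefore gives
$$\left|\int\frac{\hat g\,\overline{\hat p}}{r_0}\right|\le2\pi\|p\|_1. \tag{9}$$

To prove (7), take $\hat p(t)=\hat g(t)(1-|t|/n)_+$. Then $p$ is the convolution of $g$ with a Fejér kernel, so $\|p\|_1\le\|g\|_1\le2s$. Since $r_0>0$, monotone convergence gives (7).

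To prove (8), put
$$\lambda=1+\Psi^*(|t_0|+2),\qquad \delta=e^{-\lambda},\qquad J=[t_0-2,t_0+2],$$
so that $r_0\ge\delta$ on $J$. We have $|\hat g^{(j)}|\le2s^{j+1}$ on $\mathbb R$. Hence a Taylor polynomial $P$ of $\hat g$ at $t_0$, of some degree $n\le C_s\lambda$, satisfies $|\hat g-P|\le\delta$ and $|P'|\le C_s$ on $J$. Define
$$q=\frac{P}{\sqrt{|P|^2+\delta^2}}.$$
Then $|q|\le1$ and $|q'|\le C_s/\delta$ on $J$.

The derivatives of $\Re q$ and $\Im q$ are polynomials of degree at most $3n$ divided by $(|P|^2+\delta^2)^{3/2}$. So each of $\Re q$ and $\Im q$ has at most $3n+1$ intervals of monotonicity, and $q$ has total variation at most $C_s\lambda$.

Let $\beta$ equal $1$ on $[t_0-1,t_0+1]$, vanish outside $J$, and be linear in between. Let $p$ be the inverse transform of $\beta q$. Integration by parts and Plancherel's theorem give
$$|p(x)|\le C_s\min(1,\lambda/|x|),\qquad \|xp(x)\|_2\le C_s/\delta.$$
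Use the first bound for $|x|\le\delta^{-2}$, and the second with the Cauchy–Schwarz inequality for $|x|>\delta^{-2}$. This yields $\|p\|_1\le C_s\lambda^2$.

On $J$ we have
$$\Re(\hat g\bar q)\ge\frac{|P|^2}{\sqrt{|P|^2+\delta^2}}-\delta\ge|P|-2\delta\ge|\hat g|-3\delta.$$
Multiply by the nonnegative function $\beta/r_0$ and integrate. Since $\delta/r_0\le1$ on $J$, (9) gives
$$\int\frac{\beta|\hat g|}{r_0}\le2\pi\|p\|_1+12\le C_s\lambda^2.\qquad∎$$

## Appendix B. Proof of Theorem 1

The estimators $\hat\pi_K$ show that $m\mathcal R_m(u)\le V(u)$. Let $v_*=\liminf_m m\mathcal R_m(u)$, with or without the restriction $\max_i|\mu_i|\le\rho_m$, and assume $v_*<\infty$. It suffices to construct an exact solution whose variances are all at most $v_*$.

### B.1 A lower bound for finitely many locations

We adapt the proof of the van Trees inequality (Gill and Levit, 1995). Let $S\subset U_u$ be finite, and let $G$ be a probability vector on $S$ with positive entries. Let $\mathbb E_G$ refer to a pair with $\mu\sim G$ and $z\mid\mu\sim F_\mu$.

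Distinct translates of $f$ are linearly independent. Hence the map $\phi\mapsto\mathbb E_G[\mathbb E_G\{\phi(\mu)\mid z\}\mid\mu]$ is positive definite on $L^2(G)$, and so invertible. Choose $\phi$ such that $K_G(z)=\mathbb E_G\{\phi(\mu)\mid z\}$ satisfies $\mathbb E_\mu K_G=h(\mu)$ on $S$. With $d=\phi-h$, we have $\mathbb E_Gd=0$ and
$$v:=\sum_{\mu\in S}G(\mu)\mathbb V_\mu(K_G)=\mathbb E_G(K_G\phi)-\mathbb E_Gh^2=\mathbb E_G(hd).$$
We claim that
$$v\le v_*. \tag{10}$$

Assume $v>0$. Draw $\theta$ from the density $\lambda_m(\theta)=m^{1/4}\cos^2(\pi m^{1/4}\theta/2)$ on $|\theta|\le m^{-1/4}$. Its Fisher information is $O(m^{1/2})$. Given $\theta$, draw the $\mu_i$ independently from $G_\theta=(1+\theta d)G$. For large $m$ this is a prior on the parameter space.

Let $p_\theta$ be the density of $z$ under $G_\theta$, and define
$$w_\theta(\mu,z)=\mathbb E_{G_\theta}(h\mid z)-h(\mu)+\partial_\theta\ln p_\theta(z),\qquad W=\sum_{i=1}^mw_\theta(\mu_i,z_i)+\frac{\lambda_m'(\theta)}{\lambda_m(\theta)}.$$
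Then $\mathbb E_{G_\theta}w_\theta=0$. Since $p_\theta=p_0\{1+\theta\,\mathbb E_G(d\mid z)\}$ and $d$ is bounded, $w_\theta\to w_0=K_G-h$ uniformly as $\theta\to0$.

Let $\hat\pi$ be any estimator, which we may truncate to $[0,1]$. The terms $\mathbb E_{G_\theta}(h\mid z_i)-h(\mu_i)$ have mean zero given $(\theta,\mathbf z)$. The rest of $W$ equals $\partial_\theta\ln\{\lambda_m(\theta)\prod_ip_\theta(z_i)\}$, which has mean zero given $\mathbf z$. Hence $\mathbb E(\hat\pi W)=0$.

Since $\mathbb E_G(hw_0)=0$, we also have
$$\mathbb E(\pi_{1,m}W)=\int\mathbb E_{G_\theta}(hw_\theta)\lambda_m\,d\theta+\int\mathbb E_{G_\theta}(h)\lambda_m'\,d\theta=o(1)-v.$$
Finally, $\mathbb EW^2=m\{v+o(1)\}$. The Cauchy–Schwarz inequality gives $m\,\mathbb E(\hat\pi-\pi_{1,m})^2\ge v+o(1)$, uniformly in $\hat\pi$. This proves (10).

### B.2 Passage to an exact solution

Fix $S$ and $\epsilon>0$. Let $\mathcal C\subset[0,\infty)^S$ consist of the vectors that dominate $(\mathbb V_\mu K)_{\mu\in S}$ for some $K$ satisfying (1) on $S$. This set is nonempty and convex.

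Suppose $\mathcal C$ misses $\{y:\max_\mu y_\mu<v_*+\epsilon\}$. A separating hyperplane then gives a probability vector $G$ with $\sum_\mu G(\mu)y_\mu\ge v_*+\epsilon$ on $\mathcal C$. Mixing $G$ with a small multiple of the uniform distribution makes its entries positive and keeps this sum above $v_*$. That contradicts (10).

Now take finite sets $S_1\subset S_2\subset\cdots$ whose union is dense in $U_u$. By the above, there are functions $K_n$ that satisfy (1) on $S_n$ with variances at most $v_*+1/n$ there. A diagonal subsequence converges weakly in each space $L^2(\sum_{\mu\in S_j}F_\mu)$, and the limits are compatible. They define a function $K$ such that
$$\mathbb E_\mu K=h(\mu),\qquad \mathbb E_\mu K^2\le v_*+h(\mu) \tag{11}$$
for all $\mu\in\bigcup_jS_j$.

Let $\mu\in U_u$, and take $\mu_n\to\mu$ in this union. Then $h(\mu_n)=h(\mu)$ eventually. Also, $f(\cdot-\mu_n)\to f(\cdot-\mu)$ in $L^1$, and almost everywhere along a subsequence. Fatou's lemma gives the second relation of (11) at $\mu$. The first follows from
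$$|\mathbb E_{\mu_n}K-\mathbb E_\mu K|^2\le2(v_*+1)\,\|f(\cdot-\mu_n)-f(\cdot-\mu)\|_1\to0.\qquad∎$$

## Appendix C. Proofs related to the critical separation

### C.1 Proof of Theorem 2

**Part 1.** Let $u>s_*$. The space $\mathcal G_u$ is nontrivial and is closed under conjugation and reflection. Suppose $g\in\mathcal G_u$ and $\hat g$ vanishes to order at least $j\ge1$ at $z\in\mathbb C$. Then
$$g_{z,j}(x)=\int_{-\infty}^x(x-y)^{j-1}e^{\iota z(y-x)}g(y)\,dy$$
vanishes outside $[-u,u]$. Its transform is a nonzero multiple of $\hat g(t)/(t-z)^j$, so $g_{z,j}\in\mathcal G_u$.

Remove any zero at the origin in this way, normalize, and take the real, even part. This gives a real, even $g\in\mathcal G_u$ with $\int g=1$.

Put $g_-=g1_{(-\infty,0]}$, which is nonzero. The convex hull of its support is at most half as long as that of $g$. By the zero count in F2, there is a $z$ at which $\hat g$ vanishes to higher order than $\hat g_-$. Let $j-1\ge0$ be the order of vanishing of $\hat g_-$ at $z$. Then $g_{z,j}\in\mathcal G_u$ and
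$$g_{z,j}(0)=\iota^{\,j-1}\hat g_-^{(j-1)}(z)\ne0.$$

Thus neither of the linear functionals $g\mapsto\int g$ and $g\mapsto g(0)$ vanishes identically on the real, even members of $\mathcal G_u$. Some such member makes both nonzero, and we normalize it to have $\int g=1$.

For any such $g$, the function
$$K_0(x)=\frac1\pi\int_0^\infty\cos(tx)\frac{\hat g(t)}{r_0(t)}\,dt \tag{12}$$
is bounded and even, and $K_0*f=g$. Lemma 2 gives (2).

**Part 2.** Part 1 gives $u_*\le s_*$. Conversely, let $V(u)<\infty$ and take $g$ from Lemma 1. By (7), $g*g$ is a nonzero member of $\mathcal G_{2(u+\epsilon)}$. Since $\epsilon$ is arbitrary, $s_*\le2u$.

**Part 3.** Take the same $g$. Under (3), F3 applies to
$$\Omega(t)=2\ln\{1+\Psi^*(t+3)\}+\ln(1+t^2).$$
Let $\zeta$ be the resulting function, supported in $[-\epsilon,\epsilon]$. By (8),
$$\int_{n-1}^{n+1}\frac{|\hat g\hat\zeta|}{r_0}\le\frac C{1+n^2}\qquad\text{for all }n\in\mathbb Z.$$
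The entire function $\hat g\hat\zeta$ is nonzero, so $0\ne g*\zeta\in\mathcal G_{u+2\epsilon}$. Hence $s_*\le u$. ∎

### C.2 Proof of Theorem 3

If $\mu\in U_u$, each of $\mu-b$ and $a-\mu$ is either zero or at least $u$ in absolute value. Since $f$ is even, part 1 follows from Theorem 2.

For part 2, take $g$ from Lemma 1 and translate it by $-(a+b)/2$. By (7), $0\neq g*g\in\mathcal G_{b-a+2u+2\epsilon}$. ∎

### C.3 Proof of Theorem 4

By Theorem 2, it suffices to find $s_*$.

**Part 1.** If $0\ne g\in\mathcal G_s$, then $\Psi\le|\hat g|/r_0-\ln|\hat g|$. By F2, this forces $\int\Psi(t)(1+t^2)^{-1}dt<\infty$.

**Part 2.** Apply F3 with $\Omega(t)=\Psi^*(t)+\ln(1+t^2)$.

**Part 3.** Convexity and integrability give $f(x)=\int_{(0,\infty)}(w-|x|)_+\,\nu(dw)$, where $\nu=f''\ge0$. Therefore
$$N(t):=|t|\sqrt{r_0(t)}=\Big(\int|1-e^{\iota wt}|^2\,\nu(dw)\Big)^{1/2}.$$
The function $N$ is continuous, even and subadditive. It is positive off the origin, and $N(t)\ge c|t|$ for $|t|\le1$.

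Fix $D>2$, and let $Z=\{t:N(t)\le\frac13\min_{[1,D]}N\}$. By subadditivity, two points of $Z$ are either less than $1$ or more than $D$ apart. So $Z$ splits into compact clusters of diameter less than $1$, at mutual distances greater than $D$.

Let $t_j$ minimize $N$ on the $j$th cluster, and put $\Lambda=\{t_j\}$. Note that $0\in\Lambda$. For $t$ in the $j$th cluster,
$$c|t-t_j|\le N(t-t_j)\le N(t)+N(t_j)\le2N(t).$$
Hence $N(t)\ge c\min\{1,\operatorname{dist}(t,\Lambda)\}$ on all of $\mathbb R$, with $c$ now depending on $D$.

Apply F4 to $\Lambda\cup\{D/2\}$ with any $s>2\pi/D$. It shows that $e^{\iota Dx/2}$ is not in the closed span of the $e^{\iota t_jx}$ in $L^2[-s,s]$. So there is a nonzero $g\in L^2[-s,s]$ with $\hat g=0$ on $\Lambda$.

Since $\hat g$ is bounded and Lipschitz, $|\hat g|\le CN$, that is, $|\hat g|^2/r_0\le Ct^2$. For a mollifier $\zeta$ supported in $[-s,s]$, it follows that $0\ne g*g*\zeta\in\mathcal G_{3s}$. Letting $D\to\infty$ gives $s_*=0$. ∎

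### C.4 Proof of Theorem 5

**Lower bounds on $s_*$.** Let $g\in\mathcal G_s$. For an integer $n\ne0$, put $\varrho_n=\varrho(\pi|n|-1)$. Then $r_0(\pi n+y)\le y^2+\varrho_n$ for $|y|\le1$. Since $\hat g''$ is bounded,
$$\int_{-1}^1\frac{|\hat g(\pi n)+y\hat g'(\pi n)|}{y^2+\varrho_n}\,dy\le C.$$
Pairing $y$ with $-y$ gives
$$|\hat g(\pi n)|\le C\sqrt{\varrho_n},\qquad|\hat g'(\pi n)|\le C/\ln(1+1/\varrho_n). \tag{13}$$

Up to constant factors, $\hat g(\pi n)$ and $\hat g'(\pi n)$ are the Fourier coefficients of the $2$-periodic functions
$$P_0(x)=\sum_jg(x+2j),\qquad P_1(x)=\sum_j(x+2j)\,g(x+2j).$$
In both cases the first bound in (13) decays at least exponentially, so $P_0$ is real analytic. If $s<1$, then $P_0$ vanishes near $1$. Hence $P_0=0$ and $g=0$. Thus $s_*\ge1$.

In the second case the second bound in (13) also decays exponentially. Then
$$T(x)=(x+2)P_0(x)-P_1(x)=2\sum_j(1-j)\,g(x+2j)$$
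is real analytic. If $s<2$, it vanishes near $-2$, and hence everywhere. If $g\ne0$ and $x_0=\min\operatorname{supp}g$, then $T=2g$ on $(x_0,x_0+2)$, which is a contradiction. Thus $s_*\ge2$ in the second case.

**Upper bounds.** Let $\zeta$ be a mollifier supported in $[-\epsilon,\epsilon]$, where $\epsilon<1$. Put $g=\frac121_{[-1,1]}*\zeta$, so that $\int g=1$ and $g(0)=1/2$. Then $\hat g/r_0=\gamma M$, where
$$\gamma(t)=2t\hat\zeta(t),\qquad M(t)=\frac{\sin t}{\sin^2t+\sigma(t)^2},\qquad\sigma(t)=|t|\sqrt{\varrho(t)}.$$
The function $\gamma$ is a Schwartz function. Let $J_n=[\pi n-\pi/2,\pi n+\pi/2]$, and for $n\ne0$ let $\ell_n=\ln(2+1/\min_{J_n}\sigma)$.

In the first case, $\int_{J_n}|M|\le C\ell_n\le Cn^2$. So $g\in\mathcal G_{1+\epsilon}$ and $s_*=1$. Condition (3) holds, and therefore $u_*=1$.

In the second case, let $M_n$ be $M$ with $\sigma(t)$ replaced by $\sigma(\pi n)$. The derivative of $\sin t/(\sin^2t+\sigma^2)$ with respect to $\sigma$ is at most $1/(\sin^2t+\sigma^2)$ in absolute value. Hence
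$$\int_{J_n}|M-M_n|\le C\ell_n\max_{J_n}|\sigma'|\le C,$$
because $\ell_n\le Ce^{\pi|n|}$ while $\sigma'$ decays doubly exponentially.

Since $M_n$ is odd about $\pi n$,
$$\left|\int_{J_n}M_n(t)e^{-\iota tx}dt\right|=2\left|\int_0^{\pi/2}\frac{y\sin y}{\sin^2y+\sigma(\pi n)^2}\cdot\frac{\sin xy}{y}\,dy\right|.$$
The first factor in the integrand is increasing and at most $\pi/2$. By the second mean value theorem, this expression is bounded uniformly in $n$ and $x$.

Finally, $|(t-\pi n)M(t)|\le\pi/2$ on $J_n$. Writing $\gamma(t)=\gamma(\pi n)+\{\gamma(t)-\gamma(\pi n)\}$, we obtain
$$\sup_x\left|\int_{J_n}\gamma(t)M(t)e^{-\iota tx}dt\right|\le C\max_{J_n}(|\gamma|+|\gamma'|),$$
which is summable in $n$. Therefore
$$K_0(x)=\frac1{2\pi}\sum_{n\in\mathbb Z}\int_{J_n}e^{-\iota tx}\frac{\hat g(t)}{r_0(t)}\,dt$$
converges uniformly to a real, even, bounded function with $K_0*f=g$. Lemma 2 gives $u_*\le1$. Together with $2\le s_*\le2u_*$, this proves $u_*=1$ and $s_*=2$. ∎

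## Appendix D. Proof of Theorem 6

Constants in this appendix may depend on $\delta$ and $f$. Under the hypothesis, $r_0(t)=\mathbb Ee^{-t^2Y}$ for a positive infinitely divisible $Y$. So $f$ is a Gaussian scale mixture and is bounded away from zero on compact sets. Also, $\Psi^*(t)=\Psi(t)\le C(1+t^2)$ for $t\ge0$.

For $y>0$, let $D_y=\mathbb C\setminus\{t\in\mathbb R:|t|\ge y\}$. The harmonic measure of $D_y$ at $0$ is the image of an arcsine law under $t\mapsto1/t$. Its density is
$$\omega_y(t)=\frac{y}{\pi|t|\sqrt{t^2-y^2}},\qquad|t|>y.$$
Thus $A(y)=\int\Psi\omega_y<\infty$. The function $\Re\sqrt{y^2-z^2}$ is harmonic in $D_y$, vanishes on the boundary, and is at least $|\Im z|$.

### D.1 The lower bound

We may assume $V(u)<\infty$. Apply Lemma 1 with $\epsilon=\delta u/2$, and put $s=(1+\delta/2)u\le2$. This gives $g=K_0*f$ supported in $[-s,s]$, with $\hat g(0)=1$ and
$$B:=\|K_0\|_\infty\le Cu^{-2}\sqrt{1+V(u)}.$$
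Applying (8) to $K_0/B$, with the support interval $[-2,2]$, gives $\int_{|t|\ge1}|\hat g|\,r_0^{-1}t^{-6}dt\le CB$.

Let $y\ge1$. The function $\ln|\hat g(z)|-s\,\Re\sqrt{y^2-z^2}$ is subharmonic and bounded above in $D_y$. Hence
$$0=\ln|\hat g(0)|\le sy+\int\omega_y\ln|\hat g|.$$
By Jensen's inequality,
$$\int\omega_y\ln\frac{|\hat g|}{r_0\,t^6\,\omega_y}\le\ln(CB).$$
By scaling, $\int\omega_y\ln(t^6\omega_y)$ equals $5\ln y$ plus a finite constant. Combining these three relations,
$$\ln B\ge A(y)-sy-5\ln y-C.$$

Now use $5\ln y\le\delta uy/2+5\ln\{10/(\delta u)\}$ and take the supremum over $y\ge1$. Since $A$ is bounded on $(0,1]$, the left inequality in (5) follows.

### D.2 The upper bound

For $\xi>0$, put $\Psi_\xi(t)=\xi-\sqrt{(\xi^2-t^2)_+}$. Then $0\le\Psi_\xi(t)\le\min(\xi,t^2/\xi)$, and $\Psi_\xi(t)/\xi$ is nonincreasing in $\xi$. Direct integration gives
$$\int_0^\infty\Psi_\xi(t)\,\xi e^{-v\xi^2}d\xi=\frac{\sqrt\pi}{4}v^{-3/2}(1-e^{-vt^2}).$$
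Hence $\Psi=\int_0^\infty\Psi_\xi\,\eta(\xi)\,d\xi$ for a positive function $\eta$.

Next, $\int\Psi_\xi\omega_y=\min(\xi,y)$. This is clear for $\xi\le y$. For $\xi>y$, it follows by evaluating at $0$ the function $\Re\{\sqrt{\xi^2-z^2}-\sqrt{y^2-z^2}\}$, which is bounded and harmonic in $D_y$. Thus $A(y)=\int\min(\xi,y)\eta(\xi)\,d\xi$ is concave, with $A'(y)=\int_y^\infty\eta$.

For small $u$, choose $y\ge1$ with $\int_y^\infty\eta=(1-\delta)u$. By concavity,
$$L_0:=L\{(1-\delta)u\}=\int_0^y\xi\,\eta(\xi)\,d\xi.$$
For $j\ge0$, set $\xi_j=y(1+\delta)^j$ and $\beta_j=(1+\delta)\int_{\xi_j}^{\xi_{j+1}}\eta$. Then $\sum_j\beta_j=(1-\delta^2)u$, and
$$\Psi\le L_0+\sum_j\beta_j\Psi_{\xi_j}. \tag{14}$$

Define
$$Q_j(t)=\frac{\cosh^2\big(\frac12\beta_j\sqrt{\xi_j^2-t^2}\big)}{\cosh^2\big(\frac12\beta_j\xi_j\big)}.$$
This is an even entire function of exponential type $\beta_j$. It satisfies $Q_j(0)=1$, and on $\mathbb R$,
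$$0\le Q_j\le\min\{1,\,4e^{-\beta_j\Psi_{\xi_j}}\}.$$
The partial products of $\prod_jQ_j$ decrease on $\mathbb R$ and are bounded by $e^{(1-\delta^2)u|\Im z|}$ on $\mathbb C$. By Vitali's theorem, they converge to an entire function $Q$ with the same bound and with $Q(0)=1$.

Fix a real $t$. The indices with $\xi_j\ge t^2$ contribute at most $\sum_j\beta_j\le1$ to the sum in (14). There are at most $1+\ln(1+t^2)/\ln(1+\delta)$ other indices. With $k=\ln4/\ln(1+\delta)$, it follows that
$$Q(t)/r_0(t)\le4e^{1+L_0}(1+t^2)^k.$$

Take an integer $n>k+1$, put $\kappa=\delta^2u/(2n)$, and define $g$ by
$$\hat g(t)=Q(t)\Big(\frac{\sin\kappa t}{\kappa t}\Big)^{2n}.$$
By the Paley–Wiener theorem, $g$ is supported in $[-u,u]$. It is real and even, with $\int g=1$ and
$$\int\hat g/r_0\le Cu^{-2k-1}e^{L_0}.$$
Since $\hat g\ge0$, we have $|g|\le g(0)$, and so $g(0)\ge1/(2u)$. Lemma 2, applied to the function (12), gives $\sqrt{V(u)}\le Cu^{-2k-1}e^{L_0}$. This is the right inequality in (5).

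### D.3 Specialization to the stable family

The function $\Psi(t)=|t|^\alpha$ has the required form, with $\Pi(dv)$ proportional to $v^{-1-\alpha/2}dv$. Here $A(y)=c_\alpha y^\alpha$, where
$$c_\alpha=\frac2\pi\int_0^{\pi/2}(\sin\theta)^{-\alpha}d\theta=\frac{\Gamma\big(\frac{1-\alpha}2\big)}{\sqrt\pi\,\Gamma\big(1-\frac\alpha2\big)}.$$
Therefore
$$L(u)=\frac{1-\alpha}{\alpha}(\alpha c_\alpha)^{1/(1-\alpha)}u^{-\alpha/(1-\alpha)}.$$
Letting $u\to0$ and then $\delta\to0$ in (5) gives (6). ∎
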